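# Minimax exponents for direct ROC regression with a nonparametric healthy distribution

Claude

*Autonomous unpublished manuscript*

**MSC:** 62G05, 62G35, 62C20

**Keywords:** Minimax rates; Placement values; Robustness; ROC curves; ROC–GLM

**Abstract.** The direct methodology models the covariate–specific ROC curve as $g(\mu(\mathbf x)+h(p))$, but fitting it requires the conditional distribution of the marker among healthy subjects. We determine the cost of leaving that distribution nonparametric. The link $g$ is known, the healthy distribution and $\mu$ are Hölder of order $s\le1$ in $d$ covariates, and $h$ is Hölder of order $\alpha\in[1,2]$. The covariate densities are bounded below, and mildly smooth if $\alpha>1$. On an interior range of false positive rates, the minimax uniform rate for $h$, and for the whole ROC surface when $\mu$ is finite–dimensional, is
$$\max\{n^{-1/2},\,n^{-\alpha s/(\kappa s+d)}\},\qquad \kappa=\min(2\alpha-1,2),$$
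up to a factor $n^{o(1)}$. Stratified placement values attain it when $\alpha\ge3/2$. For $\alpha<3/2$ they do not, and a multiscale estimator does. For $d=s=\alpha=1$ the rate is $n^{-1/2+o(1)}$, yet no estimator beats $n^{-1/3}/\log n$ if Lipschitz dependence on the covariate is replaced by stochastic monotonicity. A proportion $\varepsilon$ of outliers adds a term of exact order $\varepsilon$, provided that $\alpha\ge3/2$ or the ROC curves are concave.

## 1. Introduction

The ROC curve describes how well a continuous marker separates diseased from healthy subjects. When this ability depends on covariates, there are two main ways to proceed. The induced methodology fits a regression model to the marker in each population. The direct methodology models the ROC curve itself. Bianco and Boente (2023) review both and obtain robust, consistent estimators for the first. For the second, the evidence on robustness that they report is numerical.

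The appeal of the direct methodology is that it restricts only the object of interest. Its algorithms, however, start by placing each diseased marker within the healthy distribution at the same covariate value. The usual root–$n$ theory therefore adds a regression model for the healthy population, which is the kind of assumption that the method set out to avoid. This paper asks how accurately the direct model can be fitted without it, from clean or contaminated samples.

There is a natural guess. If the healthy distribution is Hölder of order $s$ in $d$ covariates, it can be estimated with error about $n^{-s/(2s+d)}$. Errors of this size blur a ROC curve of smoothness $\alpha$ by $n^{-\alpha s/(2s+d)}$. We show that this guess is right for $3/2\le\alpha\le2$ and wrong for $1\le\alpha<3/2$. For a known link, $s\le1$, regular covariate densities and an interior range of false positive rates, the minimax rate for the baseline of the ROC curve is
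$$r_n=\max\{n^{-1/2},\,n^{-\alpha s/(\kappa s+d)}\},\qquad \kappa=\min(2\alpha-1,2),\tag{1}$$
up to a factor $n^{o(1)}$. The same rate holds for all the covariate–specific curves together when the covariate effect is finite–dimensional. Three further points deserve mention.

- For a Lipschitz baseline the rate is $n^{-s/(s+d)}$. With one covariate and $s=1$, it is nearly parametric, whereas the guess gives $n^{-1/3}$.
- For $\alpha=2$, root–$n$ estimation is impossible when $s<d/2$, even if the covariates are known to be uniform.
- Outliers in a proportion $\varepsilon$ cost an additive term of order $\varepsilon$. For $\alpha<3/2$ we prove this only for concave ROC curves.

The gain comes from the diseased sample. A bend of the ROC curve causes bias when it is blurred, but it also serves as a landmark for aligning thresholds at nearby covariate values. Similar landmarks can be told apart because they move continuously with the covariate. Continuity is essential: if the healthy distribution is only monotone in one covariate, the rate cannot be better than $n^{-1/3}/\log n$.

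Section 2 describes the model and earlier work. Section 3 presents the estimators and the upper and lower bounds. Section 4 contains some closing remarks, and all the theorems are proved in the Appendix.

## 2. The direct methodology

### 2.1. Model and notation

For $j=D,H$, let $Y_j$ be the marker and $\mathbf X_j\in[0,1]^d$ the covariates in the diseased and healthy populations. Write $F_j(\cdot|\mathbf x)$ for the conditional distribution function of $Y_j$, and put $S_j=1-F_j$. The covariate–specific ROC curve is $\mathrm{ROC}_{\mathbf x}(p)=S_D(F_H^{-1}(1-p|\mathbf x)|\mathbf x)$. The direct model states that
$$\mathrm{ROC}_{\mathbf x}(p)=g\big(\mu(\mathbf x)+h(p)\big),\qquad p\in\mathcal P,\tag{2}$$
where $\mathcal P$ is an open interval with closure in $(0,1)$. The link $g$ is known, twice continuously differentiable with $g'>0$, and maps $\mathbb R$ onto $(0,1)$. The baseline $h$ is unknown, and $\mu$ belongs to a given class $\mathcal M$, for instance of linear or additive functions. Errors are measured on a compact interval $\mathcal P_0\subset\mathcal P$ of positive length.

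We observe two independent i.i.d. samples of size $n$. In population $j$, an observation has the law of $(\mathbf X_j,Y_j)$ with probability $1-\varepsilon$. With probability $\varepsilon$ it is an outlier, whose covariates and marker follow an arbitrary law. The proportion $\varepsilon\in[0,1/2]$ is unknown.

### 2.2. Earlier work

Model (2) was developed by Pepe (2000) and Alonzo and Pepe (2002) for parametric $h$, and by Cai and Pepe (2002) and Cai (2004) for unspecified $h$. These procedures use estimates of the placement values $S_H(Y_D|\mathbf X_D)$. For continuous covariates, their root–$n$ theory relies on a parametric or semiparametric model for $F_H$. The same is true for the covariate–adjusted curve of Janes and Pepe (2009) and for the transformation models of Sewak and Hothorn (2022). Rodríguez-Álvarez et al. (2011) allow an additive $\mu$, while López-de Ullibarri et al. (2008) smooth both conditional distributions without imposing (2). Robust procedures for the induced methodology are given in Inácio et al. (2021) and Bianco et al. (2022). We know of no minimax result for (2) with a nonparametric $F_H$.

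Several ideas used below come from other problems. The blurring effect is familiar for residual distributions (Akritas and Van Keilegom, 2001). The exponent $s/(s+d)$ governs empirical measures over sets with Hölder boundaries (Dudley, 1982). Our fitting criterion follows the multiscale approach of Davies and Kovac (2001) and Dümbgen and Spokoiny (2001), and its resistance to outliers follows the minimum distance principle of Donoho and Liu (1988). For concave curves we use a Neyman–Pearson argument, in the spirit of Scott and Nowak (2005). The lower bounds are related to moment matching (Lepski et al., 1999) and to the loss of phase under random shifts (Bandeira et al., 2020). The main new steps are Lemma A.4 and the construction behind Theorem 2.

## 3. Estimation at the optimal rate

Fix $s\in(0,1]$, $\alpha\in[1,2]$ and $L\ge1$. A parameter $\theta$ is a pair of laws for $(\mathbf X_D,Y_D)$ and $(\mathbf X_H,Y_H)$. Let $\Theta$ be the set of parameters satisfying assumptions A1 to A3 below. The estimator is defined as follows.

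**Step 1.** Let $b$ be the largest power of $1/2$ not exceeding $(\log n/n)^{1/(\kappa s+d)}$. Divide $[0,1]^d$ into cubic cells of side $b$. In each cell keep the first $k=\lfloor nb^d/(4L)\rfloor$ observations of each population. Their markers form the *matched sample*. If some cell has too few observations, return a fixed element of $\Theta$.

**Step 2** (used if $\alpha\ge3/2$). In cell $z$, let $\widehat R_z(p)$ be the proportion of diseased markers above the $\lceil kp\rceil$–th largest healthy marker. Put $\widehat t_z(p)=\Psi(\widehat R_z(p))$, where $\Psi\in C^2[0,1]$ equals $g^{-1}$ on $[g(-2L),g(2L)]$. Let $\widehat h(p)$ be the average of $\widehat t_z(p)$ over the cells.

If $\mathcal V=\mathrm{span}(\mathcal M\cup\{1\})$ is finite–dimensional, find the element of $\mathcal V$ whose cell averages best fit the $\widehat t_z(p)$ in least squares. Applying $g$ to it gives $\widehat{\mathrm{ROC}}_{\mathbf x}(p)$.

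**Step 3** (used if $\alpha<3/2$). A *block* of side $\ell$ is a cube of $\ell^d$ cells, in any position, where $\ell\in\{1,2,4,\dots\}$. For a block $Q$ and an interval $I\subset\mathbb R$, let $N_j(Q,I)$ count the markers of population $j$ that belong to cells of $Q$ and fall in $I$. Its expected value under $\theta$ is
$$M_j(Q,I)=k\sum_{z\in Q}\mathbb P_\theta(Y_j\in I\,|\,\mathbf X_j\in z).$$
Say that $\theta$ *fits* a matched sample if
$$\Big|\sqrt{N_j(Q,I)}-\sqrt{M_j(Q,I)}\Big|\le\tau:=3\sqrt{\log n}\qquad\text{for all }j,Q,I.\tag{3}$$
Change as few markers as possible so that some element of $\Theta$ fits the resulting sample. Take $\widehat h$ and $\widehat{\mathrm{ROC}}_{\mathbf x}$ from any such element.

In the assumptions, $\|\cdot\|$ is the maximum norm.

**A1** The density $f_j$ of $\mathbf X_j$ is at least $1/L$. If $\alpha>1$, it also satisfies $|f_j(\mathbf x)-f_j(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|^{(\alpha-1)s}$.

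**A2** Each $F_H(\cdot|\mathbf x)$ is continuous, and $\sup_y|F_H(y|\mathbf x)-F_H(y|\mathbf x')|\le L\|\mathbf x-\mathbf x'\|^s$.

**A3** Model (2) holds with $\mu\in\mathcal M$. The class $\mathcal M$ contains $0$, and its elements satisfy $\int\mu=0$ and $|\mu(\mathbf x)-\mu(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|^s$. The baseline is bounded by $L$ and $L$–Lipschitz. If $\alpha>1$, it also satisfies $|h'(p)-h'(p')|\le L|p-p'|^{\alpha-1}$.

**A4** Each $\mathrm{ROC}_{\mathbf x}$ is concave on $(0,1)$ and tends to $1$ as $p\to1$.

Assumption A4 is used only where stated. The marker need not have a density or moments. Like the ROC curve, the assumptions and criterion (3) are invariant under increasing bijections of the marker scale.

**Theorem 1.** *Assume that A1 to A3 hold, together with one of the following:*

*(i) $\alpha<3/2$ and $\varepsilon=0$;*

*(ii) $\alpha<3/2$, A4 holds, and A4 is also imposed on $\Theta$ in Step 3;*

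*(iii) $\alpha\ge3/2$.*

*Then, for all large $n$, uniformly in $\theta$, $\varepsilon$ and the laws of the outliers,*

*(a) $\mathbb E\sup_{p\in\mathcal P_0}|\widehat h(p)-h(p)|\le\Lambda_nr_n+C\varepsilon$;*

*(b) if $\mathcal V$ is finite–dimensional, $\mathbb E\sup_{\mathbf x,\,p\in\mathcal P_0}|\widehat{\mathrm{ROC}}_{\mathbf x}(p)-\mathrm{ROC}_{\mathbf x}(p)|\le\Lambda_nr_n+C\varepsilon$.*

*Here $\Lambda_n=(\log n)^C$, except in case (i) with $s=d=1$, where $\Lambda_n=\exp(C\sqrt{\log n})$. The constant $C$ depends only on $d,s,\alpha,L,g,\mathcal P,\mathcal P_0$ and, in (b), on $\mathcal V$.*

Part (a) allows an additive or fully nonparametric $\mu$. Part (b) covers the usual ROC–GLM. Cases (i) and (ii) rest on a deterministic result, which applies to every choice allowed in Step 3.

**Proposition 1.** *Let $\alpha<3/2$ and let $n$ be large. Suppose that $\theta,\widetilde\theta\in\Theta$ fit two matched samples that differ in a proportion $\bar\varepsilon$ of their markers. Assume either (i) $\bar\varepsilon=0$, or (ii) both parameters satisfy A4. Then $\sup_{\mathcal P_0}|h-\widetilde h|\le\Lambda_nr_n+C\bar\varepsilon$. If $\mathcal V$ is finite–dimensional, the two ROC surfaces obey the same bound on $[0,1]^d\times\mathcal P_0$.*

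### 3.1. The bias of stratified placement values

Step 2 is the classical procedure, with placement values estimated within strata. No tuning makes it optimal for $\alpha<3/2$.

To see this, take uniform covariates, $\mu=0$, and a ROC curve equal to an affine function minus $c|u-p|^\alpha$ near $p$. Use the family (A.10) of the Appendix, with a shift $\delta$ whose mean is zero and whose mean absolute value is of order $b^s$ in each cell. If $U$ is the $\lceil kp\rceil$–th of $k$ uniform order statistics, then
$$\mathbb E\widehat R_z(p)=\mathrm{ROC}(p)-c\,\mathbb E|U-p+\delta(\mathbf X)|^\alpha+O(1/k).$$
As $k\to\infty$ and $b\to0$, the bias has order $k^{-\alpha/2}+b^{\alpha s}$, and applying $\Psi$ does not change this order. Since $k\le nb^d$, the bias is at least of order $n^{-\alpha s/(2s+d)}$.

### 3.2. Lower bounds

**Theorem 2.** *Let $L$ be large enough, depending on $d$, $g$ and $\mathcal P$, and fix $p_*\in\mathcal P_0$. For all large $n$ and all $\varepsilon\in[0,1/2]$,*
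$$\inf_{\widehat h}\ \sup\ \mathbb E|\widehat h(p_*)-h(p_*)|\ge c\big\{n^{-1/2}+(\log n)^{-C}n^{-\alpha s/(\kappa s+d)}+\varepsilon\big\}.$$
*The supremum is over the laws of the outliers and over those $\theta\in\Theta$ that satisfy A4 and have uniform covariates and $\mu=0$. The same bound holds for estimating $\mathrm{ROC}_{\mathbf x}(p_*)$.*

Thus the exponent in (1) is exact. It equals $1/2$ if and only if $s\max(1,2\alpha-2)\ge d$. For $\alpha=2$ the threshold is $s=d/2$, in contrast with the threshold $d/4$ for the smooth functionals of Robins et al. (2009).

Lipschitz and monotone functions of one variable usually lead to the same rates. Here they do not.

**Theorem 3.** *Let $d=\alpha=1$ and $\varepsilon=0$, with $L$ and $p_*$ as in Theorem 2. Replace the Hölder condition in A2 by the requirement that $S_H(y|x)$ be non–decreasing in $x$ for each $y$. Then, for large $n$, the minimax risk for $h(p_*)$ or $\mathrm{ROC}_x(p_*)$ is at least $c\,n^{-1/3}/\log n$. This holds even with uniform covariates and $\mu=0$.*

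## 4. Final comments

Under A1 to A3, the direct model can be fitted without a regression model for the healthy population, and (1) gives the price. For rough baselines the diseased sample carries useful information on the placement values, which the usual two–stage algorithm discards.

The results have limits. Step 3 uses $s$, $\alpha$ and $L$, and we have no efficient algorithm for it. The subpolynomial factors are not sharp. We do not treat $s>1$ or functional covariates. We have also not determined the effect of outliers on non–concave curves when $\alpha<3/2$. There the proof follows a threshold continuously across the covariate space, and outliers may interrupt its path.

## A. Proofs

Throughout, $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the same quantities as $C$ in Theorem 1. Put $w=b^s$ and $\eta=w^\alpha$, so that $k\asymp\tau^2w^{-\kappa}$ and $\eta\le(\log n)^Cr_n$. Since $\kappa\ge\alpha$ and $s\le d$,
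$$\tau^2/k\lesssim\eta\le w,\qquad\text{and, if }\alpha<3/2,\qquad \tau\sqrt{w/k}\asymp\eta\gtrsim\tau/\sqrt n.\tag{A.1}$$

Fix a compact interval $\mathcal P_1\subset\mathcal P$ with $\mathcal P_0$ in its interior. For a cell $z$, let $\mu_z$ be the Lebesgue average of $\mu$ over $z$, and put
$$S_{j,z}(y)=\mathbb P_\theta(Y_j>y\,|\,\mathbf X_j\in z),\qquad R_z(p)=g(\mu_z+h(p)).$$
We write $\langle\cdot\rangle_Q$ for the average over the cells of $Q$, and $\langle\cdot\rangle$ for the average over all cells. A function of the cells is *regular* if it is $O(1)$ and its oscillation on blocks of side $\ell$ is $O(w\ell^s)$. Products of regular functions are regular.

**Lemma A.1.** *Let $\theta\in\Theta$.*

*(a) If $z$ and $z'$ lie in a block of side $\ell$, then $\sup_y|S_{H,z}(y)-S_{H,z'}(y)|\le Lw\ell^s$.*

*(b) If $S_{H,z}(y)\in\mathcal P_1$, then $S_{D,z}(y)=R_z(S_{H,z}(y))+O(\eta)$.*

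*(c) Under A4, for each $p\in\mathcal P_0$ there is a regular $\zeta$ such that $S_{D,z}(y)\le R_z(p)+\zeta_z(S_{H,z}(y)-p)+O(\eta)$ for all $y$.*

**Proof.** Part (a) follows from A2.

For (b), continuity of $\mathrm{ROC}_{\mathbf x}$ on $\mathcal P$ gives $S_D(y|\mathbf x)=\mathrm{ROC}_{\mathbf x}(S_H(y|\mathbf x))$ whenever $S_H(y|\mathbf x)\in\mathcal P$. Put $u=S_{H,z}(y)$. For $\mathbf x\in z$,
$$S_D(y|\mathbf x)=R_z(u)+c_1(\mu(\mathbf x)-\mu_z)+c_2(S_H(y|\mathbf x)-u)+O(w^\alpha),$$
with bounded $c_1,c_2$ that do not depend on $\mathbf x$. The two linear terms are $O(w)$. They have mean zero under the uniform and the healthy covariate laws on $z$, respectively. By A1, both laws are within $O(w^{\alpha-1})$ in total variation of the diseased covariate law on $z$. Averaging under the latter gives (b).

For (c), put $\zeta(\mathbf x)=g'(\mu(\mathbf x)+h(p))h'_+(p)$, where $h'_+$ is the right derivative. Extend $\mathrm{ROC}_{\mathbf x}$ to $[0,1]$ by continuity. For every $y$,
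$$S_D(y|\mathbf x)\le\mathrm{ROC}_{\mathbf x}(S_H(y|\mathbf x))\le\mathrm{ROC}_{\mathbf x}(p)+\zeta(\mathbf x)(S_H(y|\mathbf x)-p).$$
Average as before, and let $\zeta_z$ be the mean of $\zeta$ under the diseased law on $z$. The covariance of $\zeta$ and $S_H(y|\cdot)$ on $z$ is $O(w^2)=O(\eta)$. □

Define the *clean sample* by replacing the marker of each retained outlier with an independent draw from the corresponding $S_{j,z}$.

**Lemma A.2.** *With probability $1-O(1/n)$, Step 1 succeeds and the true $\theta$ fits the clean sample. Given that Step 1 succeeds, the expected proportion of outliers in the matched sample is at most $2L\varepsilon$.*

**Proof.** Each cell count is binomial with mean at least $nb^d/(2L)$, which grows as a power of $n$. So Step 1 fails with probability $o(1/n)$.

Condition on the cell of every observation. If $G$ is the covariate law of the outliers, an observation in cell $z$ is an outlier with probability at most $2L\varepsilon G(z)/b^d$. Averaging over the cells proves the second assertion.

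The clean markers are conditionally independent, with survival functions $S_{j,z}$. Chernoff's bound and the inequality $a\log(a/M)-a+M\ge(\sqrt a-\sqrt M)^2$ give
$$\mathbb P(|\sqrt N-\sqrt M|>t)\le2e^{-t^2}$$
for each $(j,Q,I)$. Given $j$ and $Q$, divide $\mathbb R$ into at most $2n+1$ pieces, each a point or an open interval of $M_j(Q,\cdot)$–mass at most one. Every interval lies between two unions of consecutive pieces whose masses differ by at most $2$. A union bound over $O(n^3\log n)$ triples, with $t=\tau-\sqrt2$, gives (3). □

For the next two lemmas, let $\alpha<3/2$, and let $\theta,\widetilde\theta\in\Theta$ fit two matched samples. A tilde marks objects attached to the second parameter or sample. For a block $Q$ of side $\ell$, let $\varepsilon_Q$ be the number of markers in $Q$ on which the samples differ, divided by $k\ell^d$.

For $p\in\mathcal P_0$, choose thresholds $q_p(z)$ with $\widetilde S_{H,z}(q_p(z))=p$, and put
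$$a_p(z)=S_{H,z}(q_p(z)),\qquad \Delta_{j,p}(z)=S_{j,z}(q_p(z))-\widetilde S_{j,z}(q_p(z)).$$
In particular, $\Delta_{H,p}=a_p-p$. Let $\ell_*\le1/b$ be the largest power of two for which $Lw\ell_*^s$ is smaller than the distance from $\mathcal P_0$ to the complement of $\mathcal P_1$. Then $\ell_*\asymp1/b$.

**Lemma A.3.** *Let $Q$ be a block of side $\ell\le\ell_*$, let $p,p'\in\mathcal P_0$, and let $j\in\{D,H\}$. Then*

*(a) $|\langle\Delta_{j,p}\rangle_Q|\lesssim\eta\log n+\tau/\sqrt{k\ell^d}+\varepsilon_Q$;*

*(b) $|\langle v\Delta_{j,p}\rangle|\lesssim\eta\log n+\bar\varepsilon$ for every regular $v$.*

*If the two samples coincide, then also*

*(c) $|\langle\Delta_{j,p}-\Delta_{j,p'}\rangle_Q|\lesssim\eta\log n+\tau\sqrt{|p-p'|/(k\ell^d)}$;*

*(d) the oscillation of $a_p$ on $Q$ is at most $C_1w\ell^s$, for a constant $C_1$.*

**Proof.** We omit the index $j$. Let $I$ be the half–open interval between $q_p(z')$ and $q_{p'}(z'')$, with $z',z''\in Q$. Lemma A.1, applied to $\widetilde\theta$, gives
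$$\mathbb P_{\widetilde\theta}(Y\in I\,|\,\mathbf X\in z)\lesssim|p-p'|+w\ell^s\qquad\text{for all }z\in Q.\tag{A.2}$$

Subdivide $Q$ dyadically down to single cells. For each block $Q'$ of the subdivision, let $y_p(Q')$ be the value of $q_p$ at a fixed cell of $Q'$. Suppose that $Q'\ne Q$ has side $\ell'$, and let $I'$ be the half–open interval between $y_p(Q')$ and the value assigned to its parent.

By (A.2), (3) and (A.1), $\widetilde N(Q',I')\lesssim kw\ell'^{\,s+d}$. Also $N\le\widetilde N+k\ell'^{\,d}\varepsilon_{Q'}$. Condition (3) implies $|N-M|\le\tau(2\sqrt N+\tau)$, and likewise with tildes. Since $s\le d$, we obtain at $(Q',I')$
$$\frac{|N-M|+|\widetilde N-\widetilde M|}{k\ell'^{\,d}}\lesssim\eta+\tau\sqrt{\frac{\varepsilon_{Q'}}{k\ell'^{\,d}}}\lesssim\eta+\ell'^{\,-d/2}\varepsilon_{Q'}.\tag{A.3}$$

Let $\widehat S_z$ be the empirical survival function of the first sample in cell $z$, and put $e_z=\widehat S_z-S_z$. Define $\widetilde e_z$ in the same way from the second sample and parameter. Telescoping along the subdivision writes $\langle e_z(q_p(z))-e_z(y_p(Q))\rangle_Q$ as a sum over $O(\log n)$ values of $\ell'$. Each summand is an average of terms $\pm(N-M)(Q',I')/(k\ell'^{\,d})$. By (A.3), the sum is $O(\eta\log n+\varepsilon_Q)$, and the same holds for $\widetilde e$. Along any thresholds, the two empirical survival functions differ on average by at most $\varepsilon_Q$. Therefore
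$$\langle\Delta_p\rangle_Q=\big\langle(S_z-\widetilde S_z)(y_p(Q))\big\rangle_Q+O(\eta\log n+\varepsilon_Q).\tag{A.4}$$

Applying (3) to $Q$ and the half–line $(y_p(Q),\infty)$ now gives (a). Applying it to the interval between $y_p(Q)$ and $y_{p'}(Q)$, and using (A.2), gives (c).

For (b), telescope $v$ along the dyadic partitions of $[0,1]^d$ into blocks of side $\ell_*,\ell_*/2,\dots,1$. The first term is bounded and constant on blocks of side $\ell_*$. By (a) and (A.1), it contributes $O(\eta\log n+\bar\varepsilon)$. The term at side $\ell$ is $O(w\ell^s)$ and constant on blocks of that side. It contributes at most a constant times
$$w\ell^s(\eta\log n+\bar\varepsilon)+\eta\sqrt{w\ell^s}.$$
Since $w\ell_*^s\le1$, summing these geometric series proves (b).

For (d), let $I$ be the interval between $q_p(z')$ and $q_p(z'')$. By (3) and (A.2),
$$M_H(Q,I)\le\Big(\sqrt{\widetilde M_H(Q,I)}+2\tau\Big)^2\lesssim kw\ell^{s+d}.$$
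Under $\theta$, the healthy probability of $I$ is therefore $O(w\ell^s)$ in some cell of $Q$. Lemma A.1(a) then gives $|a_p(z')-a_p(z'')|\lesssim w\ell^s$. □

Let $J_p$ be the smallest interval containing all the values of $a_p$. It is the range over which the thresholds of $\widetilde\theta$ blur the ROC curve of $\theta$. The next lemma shows that $h$ is almost affine on this range, so the blurring does little harm.

**Lemma A.4.** *Suppose that the two samples coincide, and put $\rho=(\log n/n)^{s/(2s+d)}$. For every $p\in\mathcal P_0$, we have $\max_z|a_p(z)-p|\lesssim\rho$, and $h$ is within $\Lambda_n\eta$ of an affine function on $J_p$.*

**Proof.** Comparing exponents shows that $w\lesssim\rho$, $\eta\log n\lesssim\rho$ and $\rho^2\lesssim\eta$. Choose a power of two $\ell_\rho\ge1$ with $w\ell_\rho^s\asymp\rho$. Then $\tau/\sqrt{k\ell_\rho^d}\asymp\rho$.

Parts (a) and (d) of Lemma A.3, applied on blocks of side $\ell_\rho$, give $|a_p(z)-p|\lesssim\rho$. Lemma A.1(b) then yields
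$$\Delta_{D,p}(z)=R_z(a_p(z))-\widetilde R_z(p)+O(\eta).\tag{A.5}$$
Using Lemma A.3(a) for $j=D$ on the same blocks, we get $|R_z(p)-\widetilde R_z(p)|\lesssim\rho$ for every $z$.

Let $Q$ have side $\ell\le\ell_\rho$, and let $p,p+t\in\mathcal P_0$ with $|t|\le W\lesssim\rho$. Put
$$\beta=\eta\log n+\tau\sqrt{W/(k\ell^d)}.$$
For $z\in Q$ and the levels $p$ and $p+t$, all the arguments of $g$ in (A.5) lie within $O(\rho)$ of one point. Linearizing $g$ there costs $O(\rho^2)=O(\eta)$. As $g'$ is bounded below on compact sets, Lemma A.3(c) becomes
$$\begin{aligned}\langle a_{p+t}-a_p\rangle_Q&=t+O(\beta),\\ \langle h(a_{p+t})-h(a_p)\rangle_Q&=\widetilde h(p+t)-\widetilde h(p)+O(\beta).\end{aligned}\tag{A.6}$$

Define
$$\Omega(W)=\sup_{p\in\mathcal P_0}\ \sup_{J\subset J_p,\ |J|\le W}\ \inf_{A\text{ affine}}\ \sup_J|h-A|,$$
where $J$ ranges over intervals. Put $\omega=C_1w\ell^s$. We claim that
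$$\Omega(W)\le C\Big\{\Omega(4\omega)+\eta\log n+\tau\sqrt{W/(k\ell^d)}\Big\}.\tag{A.7}$$
Write $B=\Omega(4\omega)+\beta$ for the expression in braces.

By Lemma A.3(d), the values of $a_p$ on $Q$ lie in a subinterval of $J_p$ of length at most $\omega$. Hence $|\langle h(a_p)\rangle_Q-h(\langle a_p\rangle_Q)|\le2\Omega(\omega)$, and similarly at level $p+t$. Since $h$ is Lipschitz, (A.6) gives
$$h(u+t)-h(u)=\widetilde h(p+t)-\widetilde h(p)+O(B)\tag{A.8}$$
whenever $u=\langle a_p\rangle_Q$ for some block $Q$ of side $\ell$.

Now move $Q$ one cell at a time, from a block containing a minimizer of $a_p$ to a block containing a maximizer. The first and last averages are within $\omega$ of the ends of $J_p$. Consecutive averages differ by $O(w)$, by Lemma A.3(d) for blocks of side $2$. Between two of them, the function $u\mapsto h(u+t)-h(u)$ is within $O(w^\alpha)=O(\eta)$ of its linear interpolant. Thus (A.8) holds for every $u\in J_p$ at distance at least $\omega$ from the ends.

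Let $J\subset J_p$ with $4\omega<|J|\le W$; shorter intervals need no argument. Obtain $J^\circ$ by removing a length $\omega$ at each end of $J$. Suppose that $u,u+2t\in J^\circ$. At least one of $p+t$ and $p-t$ lies in $\mathcal P_0$, and after exchanging the two points we may assume that $p+t$ does. Subtracting (A.8) at $u$ from (A.8) at $u+t$ gives
$$|h(u+2t)-2h(u+t)+h(u)|\lesssim B.$$

It follows that $h$ is within $O(B)$ of its chord on $J^\circ$ (Whitney, 1957). Indeed, it suffices to apply the last inequality with $u+t$ a point of largest deviation from the chord and $u$ the nearer end of $J^\circ$. On each end piece of $J$ of length $2\omega$, the function $h$ is within $\Omega(2\omega)$ of another affine function. This function and the chord differ by $O(B)$ on the inner half of the piece, and hence on all of it. This proves (A.7).

We iterate (A.7) along the sides $\ell_i=\min(2^{m_i},\ell_\rho)$, with $m_0=0$. Put $\Omega_i=\Omega(4C_1w\ell_i^s)$. Then $\Omega_0\lesssim\eta$ by A3, and (A.1) gives
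$$\Omega_{i+1}\le C\Big\{\Omega_i+\eta\log n+\eta\sqrt{\ell_{i+1}^s/\ell_i^d}\Big\}.$$

If $s<d$, take $m_{i+1}=\lfloor m_id/s\rfloor+1$. The square root is then bounded, and $\ell_\rho$ is reached in $O(\log\log n)$ steps.

If $s=d=1$, take $m_{i+1}=m_i+\lceil\sqrt{\log n}\rceil$. The square root is then $\exp(O(\sqrt{\log n}))$, and $O(\sqrt{\log n})$ steps suffice.

One more application of (A.7), with $\ell=\ell_\rho$ and $W=\sup_p|J_p|\lesssim w\ell_\rho^s$, completes the proof. □

**Proof of Proposition 1.** Fix $p\in\mathcal P_0$. We first show that
$$\big|\langle v_z(R_z(p)-\widetilde R_z(p))\rangle\big|\lesssim\Lambda_n\eta+\bar\varepsilon\qquad\text{for every regular }v.\tag{A.9}$$

In case (i), Lemma A.4 shows that $h$ is within $2\Lambda_n\eta$ of its chord on $J_p$. The slope $\lambda$ of this chord satisfies $|\lambda|\le L$; take $\lambda=0$ if $J_p$ is a point. By Lemma A.3(b), $p$ is within $O(\eta\log n)$ of $\langle a_p\rangle\in J_p$. Hence
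$$h(a_p(z))=h(p)+\lambda(a_p(z)-p)+O(\Lambda_n\eta).$$
As $\rho^2\lesssim\eta$, (A.5) becomes
$$\Delta_{D,p}(z)=R_z(p)-\widetilde R_z(p)+\lambda g'(\mu_z+h(p))\,\Delta_{H,p}(z)+O(\Lambda_n\eta).$$
The coefficient of $\Delta_{H,p}$ is regular, so two applications of Lemma A.3(b) give (A.9).

In case (ii), parts (b) and (c) of Lemma A.1 give
$$\Delta_{D,p}(z)\le R_z(p)-\widetilde R_z(p)+\zeta_z\Delta_{H,p}(z)+O(\eta).$$
For regular $v\ge0$, Lemma A.3(b) yields $\langle v_z(\widetilde R_z(p)-R_z(p))\rangle\le C(\eta\log n+\bar\varepsilon)$. Exchanging the two parameters gives the reverse inequality. Every regular function is a difference of two non–negative regular functions, so (A.9) follows.

Now put $\phi=\mu-\widetilde\mu+h(p)-\widetilde h(p)$, with cell averages $\phi_z$. Then $R_z(p)-\widetilde R_z(p)=c_z\phi_z$, where
$$c_z=\int_0^1g'(\widetilde\mu_z+\widetilde h(p)+u\phi_z)\,du$$
is regular and bounded below. The choice $v=1/c$ in (A.9) bounds $\langle\phi_z\rangle=h(p)-\widetilde h(p)$.

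If $\mathcal V$ is finite–dimensional, the Hölder, supremum and $L^2$ norms are equivalent on it. For $\phi\ne0$, the function $v_z=\phi_z/(c_z\|\phi\|_\infty)$ is then regular, and $\langle\phi_z^2\rangle\gtrsim\|\phi\|_\infty^2$. So (A.9) bounds $\|\phi\|_\infty$, and with it the difference of the ROC surfaces. □

**Proof of Theorem 1.** All the losses are bounded, so the exceptional event of Lemma A.2 contributes $O(1/n)$.

In cases (i) and (ii), the true parameter fits the clean sample. Step 3 therefore changes no more markers than there are retained outliers. The resulting sample differs from the clean one in at most twice that number of markers. Proposition 1 and Lemma A.2 give the result.

In case (iii), we have $k\asymp\tau^2w^{-2}$. Consider first the clean sample, conditionally on the cells of the observations. The healthy survival probability $U$ at the threshold of Step 2 is a uniform order statistic. Thus $\mathbb EU=p+O(1/k)$ and $\mathbb E(U-p)^2\lesssim1/k$. Given the threshold, $k\widehat R_z(p)$ is binomial. Lemma A.1(b) and Taylor's formula give
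$$\mathbb E\,\widehat t_z(p)=\mu_z+h(p)+O(\eta).$$

The variables $\widehat t_z(p)$ are independent across cells. When (3) holds, each is within $Cw$ of $\mu_z+h(p)$. Truncating them to this range changes their means by $O(1/n)$. By Hoeffding's inequality, an average of the truncated variables with bounded weights is within $O(w\sqrt{b^d\log n})=O(\log n/\sqrt n)$ of its mean, except with probability $O(n^{-2})$. It suffices to consider the at most $k$ values $p=i/k$. Both $\widehat h(p)$ and the least squares coefficients of Step 2 are such averages, which proves the bounds for clean data.

Finally, let $\varepsilon_z$ be the number of outliers retained in cell $z$, divided by $k$. The interval between the clean and contaminated thresholds contains at most $k\varepsilon_z+1$ clean healthy markers. By (3) and (A.1), its healthy probability is $O(\varepsilon_z+\eta)$. If $\varepsilon_z$ is below a small constant, Lemma A.1(b) and (3) give the same bound for the proportion of clean diseased markers in it. So $\widehat t_z(p)$ changes by $O(\varepsilon_z+\eta)$. For larger $\varepsilon_z$ this is trivial. Averaging over the cells and using Lemma A.2 completes the proof. □

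**Preliminaries for the lower bounds.** Take uniform covariates. Let $\chi$ equal $1$ on the plateau $[p_*/2,(1+p_*)/2]$, vanish at $0$ and $1$, and be linear in between. Given a small shift function $\delta$ and a distribution function $R$ on $[0,1]$, give $-Y_H$ and $-Y_D$ the conditional distribution functions
$$t+\delta(\mathbf x)\chi(t)\qquad\text{and}\qquad R\big(t+\delta(\mathbf x)\chi(t)\big),\qquad t\in[0,1].\tag{A.10}$$
Then $\mathrm{ROC}_{\mathbf x}=R$, so (2) holds with $\mu=0$ and $h=g^{-1}\circ R$.

We compare two curves $R$, each with a prior on $\delta$. If the two mixtures are within $1/2$ in total variation, the risk is at least a constant times the difference of the curves at $p_*$ (Tsybakov, 2009, Section 2.7.4). We may give each sample a Poisson size of mean $2n$, since this size exceeds $n$ with probability tending to one.

Consider a Poisson process with finite intensity $\nu$, and let $\int f\,d\nu=0$. The likelihood ratio $\mathcal L_f$ of the intensity $(1+f)\nu$ satisfies $\mathbb E\mathcal L_f\mathcal L_{\bar f}=\exp\int f\bar f\,d\nu$. Consequently,
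$$\mathcal L_f\longmapsto\big(f^{\otimes r}/\sqrt{r!}\big)_{r\ge0}\tag{A.11}$$
extends to a linear isometry for the $L^2$ norms.

Suppose that $f$ depends smoothly on parameters, and let $\partial$ be a product of $i\ge0$ directional derivatives. Assume that any $i'$ of them, applied to $f$, give a function of $L^2(\nu)$ norm at most $\gamma A^{i'}$, where $\gamma\le1$ and $0\le i'\le i$. Leibniz's rule and the inequality $r^i\le i!\,e^r$ give
$$\|\partial(\mathcal L_f-1)\|_2\le\sum_{r\ge1}\frac{(rA)^i\gamma^r}{\sqrt{r!}}\le C\gamma\,i!\,A^i.\tag{A.12}$$

**Proof of Theorem 2.** Take $\delta=0$, and compare $R(u)=u$ with $R(u)=u+a\,u(1-u)$. The choice $a=cn^{-1/2}$ gives the first term. For $a=\varepsilon$, the two diseased laws are within $\varepsilon$ in total variation, so suitable contaminations make them equal (Chen et al., 2018). This gives the last term. For the middle term, as for the first, let the outliers follow the clean law.

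*Construction.* Put $m=\lceil2\log n\rceil$ and $K=C_2m^3$, with $C_2$ large. Use a grid of cells with a new side $b$, chosen below, and put $\sigma=b^s$. Let $\varphi(v)=\cos^{2m}(\pi v)$ and $\psi(v)=\cos^{2m-2}(\pi v)$ for $|v|\le1/2$, both extended by zero. By Bernstein's inequality, their derivatives of order $i\le m+1$ are bounded by $(2\pi m)^i$.

Write $v=(u-p_*)/\sigma$. Define $\bar R$ by $\bar R(0)=0$, $\bar R(1)=1$ and $\bar R''(u)=-\sigma^{\alpha-2}\psi(v)/4$. For a phase $\vartheta\in\mathbb R$, put
$$R_\vartheta(u)=\bar R(u)+\frac{\sigma^\alpha}{16K^2}\,\varphi(v)\cos(Kv+\vartheta).$$
Since $|\varphi^{(i)}|\le(2\pi m)^i\psi$ for $i\le2$, we have $-\sigma^{\alpha-2}/2\le R_\vartheta''\le0$. Moreover, $R''_\vartheta$ vanishes outside an interval of length $\sigma$. Hence $R_\vartheta'\in[1/2,3/2]$, and A3 and A4 hold for large $L$. The curves with $\vartheta=0$ and $\vartheta=\pi$ differ by $\sigma^\alpha/(8K^2)$ at $p_*$.

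Attach to the vertices $e$ of the grid independent variables $\xi_e$ with density $\bar\varphi=\varphi/\int\varphi$. Let $\delta$ be the multilinear interpolant of the values $\sigma\xi_e$. Then $|\delta|\le\sigma/2$, and A2 holds for $L\ge d$.

In a cell $z$, take as reference the pair of Poisson processes given by $\delta=0$ and $R=\bar R$. The relative perturbation $f$ equals $\delta\chi'$, except for the diseased population on the plateau, where
$$f=\{R_\vartheta'(t+\delta(\mathbf x))-\bar R'(t)\}/\bar R'(t).$$
This last function is $O(\sigma^{\alpha-1})$ and vanishes unless $|t-p_*|\le\sigma$. Since $\sigma^2+\sigma^{2\alpha-1}\le2\sigma^\kappa$, we have
$$\|f\|_2\le\gamma:=C\sqrt{nb^d\sigma^\kappa}.$$

The function $f$ depends on $D_0=2^d+1$ parameters: $\vartheta$ and the $\xi_e$ at the vertices of $z$. Its derivatives of order $i\le D_0$ in these parameters have norm at most $\gamma(CK)^i$.

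Now consider the derivative $\mathcal D=K\partial_\vartheta-\sum_e\partial_{\xi_e}$. The interpolation weights sum to one. So, at $u=t+\delta(\mathbf x)$, we have $\mathcal Dv=-1$ and $\mathcal D(Kv+\vartheta)=0$. Hence
$$\|\mathcal D^if\|_2\le\gamma(2\pi m)^i,\qquad 0\le i\le m,\tag{A.13}$$
with no factor $K$.

Choose the integer $1/b$ so that $\gamma\asymp K^{-D_0}/\log n$. Then $\sigma^\alpha/K^2\ge(\log n)^{-C}n^{-\alpha s/(\kappa s+d)}$, and there are at most $n$ cells. It remains to show that the mixtures for $\vartheta=0$ and $\vartheta=\pi$ are close.

*Reduction to small clusters.* Let $\mathcal L_z(\xi,\vartheta)$ be the likelihood ratio in cell $z$. On a fixed box, the supremum of a function is at most a constant times the sum of the $L^1$ norms of its derivatives of order at most one in each variable. By (A.12),
$$\mathbb E\sup_{\xi,\vartheta}|\mathcal L_z-1|\lesssim\gamma K^{D_0}\to0.$$
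Put $\lambda_0=e^{-2}3^{-d}$. A suitable multiple $\mathcal L_z^0$ of $\inf_{\xi,\vartheta}\mathcal L_z$ therefore satisfies $0\le\mathcal L_z^0\le\mathcal L_z$ and $\mathbb E\mathcal L_z^0=1-\lambda_0$.

The data can be generated as follows. Declare each cell active with probability $\lambda_0$, independently of the other cells and of $\xi$. An inactive cell receives data with density $\mathcal L_z^0/(1-\lambda_0)$, which involves no parameter. An active cell receives data with density $(\mathcal L_z-\mathcal L_z^0)/\lambda_0$. Revealing the active cells can only increase the total variation distance.

Join two active cells when they share a vertex. There are at most $(e3^d)^m$ connected sets of $m$ cells containing a given cell. So all clusters have fewer than $m$ cells, except with probability at most $ne^{-m}\le1/n$. Distinct clusters involve disjoint sets of vertices, so their data are independent under each mixture.

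*One cluster.* For a cluster with fewer than $m$ cells, the mixture density is
$$\Pi(\vartheta)=\int\prod_z\frac{\mathcal L_z(\xi,\vartheta)-\mathcal L_z^0}{\lambda_0}\,\prod_e\bar\varphi(\xi_e)\,d\xi,$$
where the products run over its cells and vertices. Derivatives in the $\xi_e$ integrate to zero, because $\bar\varphi$ vanishes to order $2m$ at the boundary. Hence $K^m\Pi^{(m)}(\vartheta)$ is obtained by applying $\mathcal D^m$ to the integrand.

The integrand has at most $D_0m$ factors. The $i$–th derivative of each along $\mathcal D$ has $L^1$ norm at most $(Cm^2)^i$. For the cell factors, this holds uniformly in $(\xi,\vartheta)$, by (A.12) and (A.13). For the vertex factors, it follows from $\int\varphi\gtrsim m^{-1/2}$. The cells are independent under the reference law, so Leibniz's rule gives
$$\sup_\vartheta\|\Pi^{(m)}(\vartheta)\|_1\le(Cm^3/K)^m,$$
with $C$ independent of $C_2$.

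Finally, $\Pi$ is $2\pi$–periodic, so each of its derivatives has mean zero over a period. Integrating $m$ times,
$$\|\Pi(\pi)-\Pi(0)\|_1\le(2\pi Cm^3/K)^m\le e^{-m}$$
when $C_2$ is large. Summing over at most $n$ clusters shows that the two mixtures are within $O(1/n)$ in total variation. □

**Proof of Theorem 3.** Divide $[0,1]$ into $Z=\lceil n^{1/3}\rceil$ equal strata $z=0,\dots,Z-1$. Put $\sigma=c_0/Z$, with $c_0$ small, and $m=2\lceil\log n\rceil$. Let $\varphi_0(u)=(\min(p_*,1-p_*)/4-|u-p_*|)_+$, and define
$$R_\pm(u)=u\pm\frac{\sigma}{\pi m}\,\varphi_0(u)\cos\frac{\pi m(u-p_*)}{\sigma}.$$
Both curves have slopes in $[1/2,3/2]$. Their difference at $p_*$ is of order $n^{-1/3}/\log n$.

In stratum $z$, use (A.10) with $\delta=\sigma(z+B_z/m)$. The $B_z$ are independent binomial$(m,1/2)$ variables, conditioned to be even under $R_+$ and odd under $R_-$. The function $\delta$ is non–decreasing and at most $c_0$, so the monotonicity requirement holds.

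The parity of $B_z$ cancels the sign in $R_\pm$. Under either hypothesis, the diseased density on the plateau is
$$1-\varphi_0(t+\delta)\sin\omega_z(t)+\frac{\sigma}{\pi m}\varphi_0'(t+\delta)\cos\omega_z(t),\qquad \omega_z(t)=\frac{\pi m(t+\sigma z-p_*)}{\sigma}.$$
Off the plateau, and for the healthy population, the density is $1+\delta\chi'$. So the hypotheses differ only through the law of $B_z$.

These densities are bounded below, and they change by $O(\sigma)$ as $B_z$ varies. They are affine in $B_z$, except for $t$ in three intervals of length $\sigma$, where $t+\delta$ crosses a corner of $\varphi_0$. Replace them by their linear interpolants between $B_z=0$ and $B_z=m$. This changes the law of the whole experiment by $O(\sqrt{n\sigma^3})=O(c_0^{3/2})$ in total variation.

After the replacement, take $B_z=0$ as the reference in stratum $z$. The perturbation is $(B_z/m)f_z$, where $\|f_z\|_2^2\lesssim n\sigma^2/Z\le c_0^2$. Thus $\|f_z\|_2\le1$ for small $c_0$. The two laws of $B_z$ share all moments of order less than $m$, because an $m$–th finite difference annihilates polynomials of lower degree.

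By (A.11), the two mixture densities in a stratum are within $(\sum_{r\ge m}1/r!)^{1/2}=o(1/Z)$ in $L^2$. The strata are independent, so the total variation distance between the original mixtures is $O(c_0^{3/2})+o(1)$. This is below $1/2$ for small $c_0$. □
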